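# The Statistical Price of Second-Order Stability in Group Data Valuation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Faithful Group Shapley Value (FGSV) of Lee, Liu, Tang and Zhang comes with a fast approximation algorithm, whose guarantee assumes that the learner is *second-order stable*. We determine how accurate such a learner can be. For convex Lipschitz losses, we find the optimal trade-off between excess risk and stability of every order $k$, in every dimension, up to constants depending only on $k$. Under the FGSV assumption, the excess risk on $s$ points must decay more slowly than $s^{-1/4}$ in fixed dimension and than $s^{-1/6}$ in high dimension, against the usual $s^{-1/2}$. Both exponents are sharp. We then drop the assumption and ask only that the algorithm's truncation bias vanish. The threshold becomes $s^{-1/3}$ in every dimension: every slower polynomial rate is attainable with vanishing bias, and every faster one forces unbounded bias. We also obtain the sharp rates for strongly convex risks.

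## 1 Introduction

Data Shapley [2] values a training point by its average effect on a model trained on subsets of the data. Lee et al. [1] extend it to groups in a way that owners cannot exploit by splitting into shell companies. To compute the resulting FGSV, they replace an average over all compositions of a coalition by a finite difference at the typical composition. They justify this step by second-order stability: on $s$ training points, the mixed difference of the utility under two replacements must be $O(s^{-3/2-\upsilon})$ for some $\upsilon>0$.

Lee et al. regard this assumption as mild and verify it for two learners. One is stochastic gradient descent (SGD) with step sizes whose sum tends to zero, so that its output tends to its starting point. The other is empirical risk minimization (ERM) with a fixed ridge penalty and bounded third derivatives. Neither learns general convex problems consistently. How far can these examples be improved? And how much further could the approximation itself reach under a better assumption?

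Earlier work on the cost of stability concerns the replacement of one point. ERM and SGD have well-known first-order stability bounds [3, 4, 5], and lower bounds relating first-order stability to accuracy appear in [6, 7, 8]. The closest formulation to ours is the stability-constrained minimax risk of Chakraborty, Luo and Barber [8]. Second-order stability also underlies limit theorems for cross-validation [9, 10, 11], and Kissel and Lei [10] use the same exponent $3/2$. These papers verify the condition for particular learners under regularity assumptions. We know of no earlier minimax characterization at any order $k\ge2$.

We answer both questions with matching upper and lower bounds, summarized in Table 1. Theorem 1 gives the trade-off at every order. It is dimension-free at order one and depends on the dimension at every higher order. Theorem 2 makes no stability assumption, so its lower bound applies to any condition that might replace the one in [1].

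| Requirement on the learner | Convex risk | Strongly convex risk |
|---|---|---|
| None (classical [4, 17]) | $s^{-1/2}$ | $s^{-1}$ |
| FGSV bias $O(t^{-\upsilon})$ at threshold $t$, any $d$ | $s^{-(1-\upsilon)/3}$ | $s^{-(1-\upsilon)}$ |
| Second-order stability, $d$ fixed | $s^{-(1-2\upsilon)/4}$ | $s^{-(1-2\upsilon)}$ |
| Second-order stability, $d\ge\sqrt s$ | $s^{-(1-2\upsilon)/6}$ | $s^{-(1-2\upsilon)/2}$ |

*Table 1: Optimal worst-case excess risk on $s$ points in dimension $d$, for $0<\upsilon<1/2$.*

The optimal learners are familiar. One uses subsampling, a standard way to gain first-order stability [12]. The other is the regularized Gibbs sampler of Gopi, Lee and Liu [13]. Our hard instance bends each coordinate separately, an idea from the theory of smoothing in Hilbert space [14, 15]. The bias lower bound adapts the duality method used in saturation theorems for Bernstein polynomials [16].

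## 2 Preliminaries: learning, stability and FGSV

**Learning problem.** Let $\mathbb B$ be the Euclidean unit ball in $\mathbb R^d$. We identify a data point $z$ with its loss $\ell(\cdot;z)$, which may be any convex $1$-Lipschitz function on $\mathbb B$, normalized by $\ell(0;z)=0$. For a fixed $\lambda\in[0,1]$, the risk under a distribution $P$ is
$$R_P(\theta)=\mathbb E_{z\sim P}\,\ell(\theta;z)+\tfrac\lambda2\|\theta\|^2.$$
The columns of Table 1 are $\lambda=0$ and $\lambda=1$. A *learner* $A$ maps each finite multiset $S$ to a possibly random point of $\mathbb B$. Its excess risk is
$$\mathcal E_s(A)=\sup_P\Big\{\mathbb E_{S\sim P^s,\,A}\,R_P(A(S))-\min_{\mathbb B}R_P\Big\}.$$

**Utility and stability.** A *score* is a $1$-Lipschitz function $u$ on $\mathbb B$ with $u(0)=0$, such as the negative loss on a test set. As in [1], the utility is $U(S)=\mathbb E_A\,u(A(S))$. In particular, $|U|\le1$.

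**Definition 1 ($k$-th order stability).** For $1\le k\le s$, let
$$\gamma_k(A;s)=\sup\Big|\sum_{\sigma\in\{0,1\}^k}(-1)^{|\sigma|}\,U\big(S\cup\{z_1^{\sigma_1},\dots,z_k^{\sigma_k}\}\big)\Big|,$$
where the supremum is over scores, multisets $S$ of size $s-k$, and points $z_j^0,z_j^1$.

Assumption 2 of [1], required with one constant for all scores, reads
$$\gamma_2(A;s)=O(s^{-3/2-\upsilon}).\tag{1}$$
Some uniformity over scores is necessary, since a constant score makes every learner stable. Our lower bounds use only losses at single test points.

**FGSV and its approximation.** Consider a dataset of size $n$ and a group $S_0$ of size $s_0=\alpha n$, with $0<\alpha<1$. The FGSV of $S_0$ is the sum of its members' Shapley values. Let $\mu_s(j)$ be the mean utility of the coalitions of size $s$ containing $j$ members of $S_0$. Write $\mathrm{HG}(n,s_0,s)$ for the law of the number of marked items among $s$ draws without replacement from $n$ items, of which $s_0$ are marked. Lemma 1 of [1] states that
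$$\operatorname{FGSV}(S_0)=\alpha\,[U([n])-U(\varnothing)]+\sum_{s=1}^{n-1}\mathcal T(s),$$
where
$$\mathcal T(s)=\frac n{n-s}\,\mathbb E\Big[\Big(\frac Xs-\alpha\Big)\mu_s(X)\Big],\qquad X\sim\mathrm{HG}(n,s_0,s).\tag{2}$$
Given a threshold $t$, Algorithm 1 of [1] replaces $\mathcal T(s)$, for every $s\ge t$, by
$$\widetilde{\mathcal T}(s)=\frac n{n-1}\,\alpha(1-\alpha)\big[\mu_s(\lfloor s\alpha\rfloor+1)-\mu_s(\lfloor s\alpha\rfloor)\big],\tag{3}$$
and estimates the terms by Monte Carlo. We study the error that remains when these terms are computed exactly.

**Definition 2 (Truncation bias).** With the supremum taken over $n>t$, datasets, groups and scores,
$$\operatorname{Bias}(A;t)=\sup\frac1{\alpha(1-\alpha)}\Big|\sum_{s=t}^{n-1}\big(\widetilde{\mathcal T}(s)-\mathcal T(s)\big)\Big|.$$

The guarantee of [1, Theorems 2 and 3] rests on deducing $\operatorname{Bias}(A;t)=O(t^{-\upsilon})$ from (1).

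## 3 Our results

For a target excess risk $\varepsilon\in(0,1]$, put
$$\kappa=\lambda+\varepsilon,\qquad M=\frac1{\kappa\varepsilon}.$$
Up to constants, $M$ is the classical sample complexity. Positive constants $c,C$ are universal, and $c_k,C_k$ depend only on $k$. Their values may change between occurrences.

We use two learners built from the objective $L_S(\theta)=|S|^{-1}\sum_{z\in S}\ell(\theta;z)+\frac\kappa2\|\theta\|^2$.

- **Subsampled ERM** draws $m=\lceil4M\rceil$ points of $S$ without replacement, forming $Q$, and minimizes $L_Q$ over $\mathbb B$.
- **The Gibbs learner** samples from the density on $\mathbb B$ proportional to $e^{-\eta L_S}$, with $\eta=4d/\varepsilon$.

### 3.1 The optimal trade-off between stability and accuracy

The mean output of a learner is a polynomial in $P$, and its $k$-th derivatives are controlled by $s^k\gamma_k$. An accurate and stable learner therefore gives a smooth approximation to the map from $P$ to the risk minimizer.

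**Key observation 1 (Informal).** If this map bends in $r$ coordinates at once, the learner must divide its squared-error budget among $r$ bends. Each can then be smoothed only over a window shorter by a factor $\sqrt r$. The effect stops at $r\asymp M$, when the window is as wide as the probability mass available to each coordinate.

**Theorem 1.** *Let $d\ge1$, $\lambda\in[0,1]$, $\varepsilon\in(0,1]$ and $s\ge16M$. Define*
$$\Phi_k=\frac1\kappa\,\big(M\min\{d,M\}\big)^{(k-1)/2}.$$

*(a) Let $A$ be subsampled ERM if $d\ge M$, and the Gibbs learner otherwise. Then $\mathcal E_s(A)\le\varepsilon$, and $\gamma_k(A;s)\le C_k\Phi_k\,s^{-k}$ for every $k\le s$.*

*(b) If $k\le s$ and $\varepsilon\le c_k$, every learner with $\mathcal E_s(A)\le\varepsilon$ has $\gamma_k(A;s)\ge c_k\Phi_k\,s^{-k}$.*

Thus one learner is optimal at all orders simultaneously. For $k=1$, the theorem gives the familiar rate $1/(\kappa s)$, which also follows from standard stability bounds and two-point arguments such as [8, Theorem 1]. For $k=2$, it gives the following.

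**Corollary 1.** *Fix $0<\upsilon<1/2$ and the constant in (1). For large $s$, uniformly in $d$, the smallest excess risk compatible with (1) is of order*
$$\min\big\{d^{1/4}s^{-(1-2\upsilon)/4},\ s^{-(1-2\upsilon)/6}\big\}\quad\text{if }\lambda=0,$$
$$\min\big\{d\,s^{-(1-2\upsilon)},\ s^{-(1-2\upsilon)/2}\big\}\quad\text{if }\lambda=1.$$
*If (1) holds with $\upsilon\ge1/2$, then $\liminf_s\mathcal E_s(A)>0$ in both cases.*

### 3.2 The exact reach of the FGSV approximation

Condition (1) is only sufficient for (3) to approximate (2). We now compare these two quantities directly.

**Key observation 2 (Informal).** For large $n$, the term $\mathcal T(s)$ differentiates the Bernstein polynomial of $\mu_s$, while $\widetilde{\mathcal T}(s)$ differentiates its piecewise linear interpolant. Accuracy forces a bend in $\mu_s$ with the same sign at every size. The resulting errors cannot cancel across a block of sizes.

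**Theorem 2.** *Let $d\ge1$, $\lambda\in[0,1]$ and $\varepsilon\in(0,1]$.*

*(a) If $s\ge16M$, subsampled ERM has $\mathcal E_s(A)\le\varepsilon$. For every dataset of size $n>s$, every group and every score, it satisfies*
$$|\widetilde{\mathcal T}(s)-\mathcal T(s)|\le\frac{288\,\alpha(1-\alpha)}{\kappa^2\varepsilon s^2}.$$

*(b) Suppose $\varepsilon\le c$ and $t\ge16M$. Let $A$ be any learner with $\mathcal E_s(A)\le\varepsilon$ for all $t\le s<2t$. Then there are a dataset of size $n>2t$, a group with $\alpha\in[\frac14,\frac34]$ and a score such that*
$$\Big|\sum_{s=t}^{2t-1}\big(\widetilde{\mathcal T}(s)-\mathcal T(s)\big)\Big|\ge\frac c{\kappa^2\varepsilon t}.$$
*In particular, $\operatorname{Bias}(A;t)+\operatorname{Bias}(A;2t)\ge c/(\kappa^2\varepsilon t)$.*

Summing (a) over $t\le s<2t$ matches (b) up to a universal constant.

**Corollary 2.** *Fix $0<\upsilon<1$. Let $p=(1-\upsilon)/3$ if $\lambda=0$, and $p=1-\upsilon$ if $\lambda=1$. In every dimension, some learner has*
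$$\mathcal E_s(A)=O(s^{-p})\quad\text{and}\quad\operatorname{Bias}(A;t)=O(t^{-\upsilon}).$$
*Every learner with this bias bound has $\max_{t\le s<2t}\mathcal E_s(A)=\Omega(t^{-p})$.*

For a learner attaining the classical rate, Theorem 2(b) shows that $\operatorname{Bias}(A;t)+\operatorname{Bias}(A;2t)$ is $\Omega(\sqrt t)$ when $\lambda=0$, although $|U|\le1$. It is $\Omega(1)$ when $\lambda=1$. In neither case does the bias tend to zero as the threshold grows.

### 3.3 Consequences for SGD and regularized ERM

The lower bounds do not depend on irregular losses or scores.

**Proposition 1.** *Theorems 1(b) and 2(b) remain true when the data are restricted to a known family of at most $2d$ losses, and the scores to the negatives of those losses. The losses are three times continuously differentiable and satisfy $0\preceq\nabla^2\ell\preceq I$. If $\lambda\le\varepsilon$, their Hessians are $1$-Lipschitz.*

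**Stochastic gradient descent.** For $\lambda=0$, this family satisfies on $\mathbb B$ all the smoothness conditions of [1, Assumption 3]. Under those conditions, no step-size or batch-size schedule can beat Corollary 1. In high dimension, a simple schedule attains it.

**Proposition 2.** *Let $\lambda=0$, and restrict to twice continuously differentiable losses with $0\preceq\nabla^2\ell\preceq I$. Run projected SGD from $0$, with step size $\varepsilon$, on $m=\lceil\varepsilon^{-2}\rceil\le s$ points drawn without replacement. Output the average of $\theta_0,\dots,\theta_{m-1}$. Then $\mathcal E_s(A)\le\varepsilon$ and $\gamma_k(A;s)\le4^k\varepsilon^{1-2k}s^{-k}$.*

This matches Theorem 1(b) when $d\ge\varepsilon^{-2}$. Under (1), it is therefore rate-optimal in high dimension to stop after reading about $s^{(1-2\upsilon)/3}$ of the $s$ points.

**Regularized ERM.** Proposition 3 of [1] gives second differences of order $s^{-2}$ from a fixed ridge penalty and bounded third derivatives. Neither hypothesis can be dropped, even if ERM is replaced by another learner. By Theorem 1 and Proposition 1, dropping either makes this order of stability incompatible with vanishing worst-case excess risk.

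## 4 Conclusion and discussion

In convex learning, second-order stability costs a polynomial factor in excess risk, and this cost grows with the dimension. The FGSV approximation tolerates strictly more accurate learners than its stated assumption allows, but it still excludes every minimax-optimal learner.

These are worst-case statements. They leave room for better behavior on a fixed regular problem. They also concern the approximation (3) specifically, and do not affect the axioms of FGSV or estimators that need only bounded utilities, such as [18]. The trade-off for strongly convex risks with Hölder-continuous Hessians remains open.

## References

[1] K. Lee, Z. Liu, W. Tang and Y. Zhang. Faithful Group Shapley Value. arXiv:2505.19013, 2025.

[2] A. Ghorbani and J. Zou. Data Shapley: Equitable valuation of data for machine learning. *ICML*, 2019.

[3] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

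[4] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.

[5] M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

[6] Y. Chen, C. Jin and B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.

[7] C. Dwork and V. Feldman. Privacy-preserving prediction. *COLT*, 2018.

[8] A. Chakraborty, Y. Luo and R. F. Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701, 2026.

[9] M. Austern and W. Zhou. Asymptotics of cross-validation. arXiv:2001.11111, 2020.

[10] N. Kissel and J. Lei. Black-box model confidence sets using cross-validation with high-dimensional Gaussian comparison. arXiv:2211.04958, 2022.

[11] J. Lei. A modern theory of cross-validation through the lens of stability. arXiv:2505.23592, 2025.

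[12] J. A. Soloff, R. F. Barber and R. Willett. Bagging provides assumption-free stability. *JMLR*, 2024.

[13] S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022. Numbering follows arXiv:2203.00263.

[14] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *Journal of Differential Geometry*, 1973.

[15] I. G. Tsar'kov. Smoothing of Hilbert-valued uniformly continuous maps. *Izvestiya: Mathematics*, 1999.

[16] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*, Chapter 10. Springer, 1993.

[17] A. Agarwal, P. L. Bartlett, P. Ravikumar and M. J. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Transactions on Information Theory*, 2012.

[18] W. Li, Y. Yu and B. K. H. Low. Adalina: Adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438, 2026.

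[19] P. Diaconis and D. Freedman. Finite exchangeable sequences. *Annals of Probability*, 1980.

[20] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A: Proofs

We use three published facts. A probability measure on $\mathbb B$ is *$\zeta$-strongly log-concave* if its negative log-density is $\zeta$-strongly convex.

- **(F1)** [13, Theorem 2.2]. Suppose the sample objectives are $\kappa$-strongly convex and their pairwise differences are $G$-Lipschitz. A draw from the density proportional to $e^{-\eta L_S}$, where $L_S$ averages $s$ i.i.d. objectives, has expected population excess at most $G^2/(\kappa s)+d/\eta$.
- **(F2)** [13, Corollary 3.12, after integrating the tails]. Under a $\zeta$-strongly log-concave measure, a $G$-Lipschitz function $f$ satisfies $\|f-\mathbb Ef\|_{L^q}\le C_qG/\sqrt\zeta$ for each $q\ge1$.
- **(F3)** [19, Theorem 4]. The $\ell_1$ distance between $\mathrm{HG}(N,K,q)$ and $\mathrm{Bin}(q,K/N)$ is at most $4q/N$.

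### A.1 The hard family

Both lower bounds use the same construction. Fix $L\ge30$, assume $\varepsilon\le L^{-6}$, and set
$$a=\lambda/8+L^3\varepsilon,\qquad b=\lambda+a.$$
Then
$$a\le\tfrac14,\qquad\kappa/8\le a\le L^3\kappa,\qquad a\le b\le9a.\tag{4}$$
Choose an integer $1\le r\le\min\{d,1/(L^6a\varepsilon)\}$. The choice $r=1$ is always allowed. Put
$$w=L\sqrt{a\varepsilon/r},\qquad\rho=\frac w{10a}.$$

Let $h$ be the continuous function that vanishes on $(-\infty,0]$, has $h'(y)=3(y/\rho)^2-2(y/\rho)^3$ on $[0,\rho]$, and has $h'=1$ beyond $\rho$. It is convex and $C^2$, with
$$0\le h(y)\le y_+,\qquad h(\rho)=\rho/2,\qquad 0\le h''\le\frac3{2\rho}.$$
Define $H$ by $H(0)=0$ and $H'(y)=a(y+h(y))$. The data points are indexed by $\pm e_1,\dots,\pm e_r$, with losses
$$\ell(\theta;z)=-\tfrac12\langle z,\theta\rangle+\sum_{i=1}^dH(\theta_i).$$
For $g\in\mathbb R^r$ with $\|g\|_\infty\le1/(2r)$, let $P_g(\pm e_i)=1/(2r)\pm g_i$. Finally, let $\tau$ be the inverse of $y\mapsto by+ah(y)$.

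**Lemma 1.**

*(i) The losses are convex and $1$-Lipschitz on $\mathbb B$, and have the smoothness stated in Proposition 1.*

*(ii) The function $\tau$ is $(1/a)$-Lipschitz, and there is a function $\nu\ge0$ such that*
$$\tau(x)=\frac xb-\int_0^w(x-y)_+\,\nu(y)\,dy,\qquad\int_0^w\nu\ge\frac1{90a}.\tag{5}$$
*Moreover, $\tau(w)\ge w/(10a)$ and $w/b-\tau(w)\ge w/(180a)$.*

*(iii) Let $\theta^*(g)=(\tau(g_1),\dots,\tau(g_r),0,\dots,0)$. If $\|g\|\le a$ and $\mathcal E_s(A)\le\varepsilon$, then*
$$\mathbb E_{S\sim P_g^s,\,A}\|A(S)-\theta^*(g)\|^2\le2\varepsilon/a.$$

*Proof.* (i) On $\mathbb B$, the gradient has norm at most $\frac12+2a\le1$. The Hessian is diagonal with entries in $[a,2a]$. Its Lipschitz constant is at most $3a/(2\rho)=15a^2/w$. The bound on $r$ gives $w\ge L^4a\varepsilon$. If $\lambda\le\varepsilon$, then $a\le2L^3\varepsilon$, so this constant is at most $30/L\le1$.

(ii) The map $y\mapsto by+ah(y)$ is convex and $C^2$, with slope in $[b,b+a]$. Hence $\tau$ is concave and $(1/b)$-Lipschitz. It equals $x/b$ for $x\le0$, and has slope $1/(b+a)$ beyond $b\rho+a\rho/2\le w$. Taking $\nu=-\tau''$ gives (5), since
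$$\frac1b-\frac1{b+a}=\frac a{b(b+a)}\ge\frac1{90a}.$$
Also $\tau(w)\ge\rho$, so $w/b-\tau(w)=(a/b)\,h(\tau(w))\ge\rho/18$.

(iii) The risk is
$$R_{P_g}(\theta)=-\sum_{i\le r}g_i\theta_i+\sum_{i\le d}H(\theta_i)+\tfrac\lambda2\|\theta\|^2.$$
It is $a$-strongly convex, and its gradient vanishes at $\theta^*(g)$. This point lies in $\mathbb B$ because $\|\theta^*(g)\|\le\|g\|/a$. The excess risk at $\theta$ is therefore at least $\frac a2\|\theta-\theta^*(g)\|^2$. ∎

### A.2 Proof of Theorem 1

The upper bound rests on two lemmas, proved in Section A.2.1.

**Lemma 2.** *Suppose a rule maps $m$ ordered points to $\mathbb B$, and replacing one point moves its output by at most $\Delta$. Let $A$ apply the rule to $m$ points drawn without replacement from $S$. Then $\gamma_k(A;s)\le2^{k-1}\Delta\,(m/s)^k$.*

**Lemma 3.** *The Gibbs learner satisfies $\gamma_k(A;s)\le C_k\,\kappa^{-1}(\eta/\kappa)^{(k-1)/2}s^{-k}$.*

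*Proof of Theorem 1(a).* Raising the ridge coefficient from $\lambda$ to $\kappa$ adds between $0$ and $\varepsilon/2$ to the risk on $\mathbb B$. It suffices to obtain excess $\varepsilon/2$ for this modified risk.

Replacing one point of $Q$ changes $L_Q$ by a $(2/m)$-Lipschitz function. Adding the strong-convexity inequalities at the two minimizers gives
$$\kappa\|\theta-\theta'\|^2\le\frac2m\|\theta-\theta'\|,\qquad\text{so}\qquad\|\theta-\theta'\|\le\frac2{\kappa m}.\tag{6}$$
A subsample of an i.i.d. sample is i.i.d. Exchanging a training point with an independent test point bounds the expected generalization gap by $2/(\kappa m)\le\varepsilon/2$. The expected empirical minimum is at most the population minimum. Hence $\mathcal E_s(A)\le\varepsilon$ in every dimension.

Since $M\ge1/2$, we have $m\le6M\le s$. Lemma 2 gives
$$\gamma_k(A;s)\le2^k\kappa^{-1}(6M)^{k-1}s^{-k},$$
which is the required bound when $d\ge M$.

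For the Gibbs learner, (F1) bounds the modified excess by $4/(\kappa s)+d/\eta\le\varepsilon/2$. Since $\eta/\kappa=4dM$, Lemma 3 gives the required stability when $d<M$. ∎

*Proof of Theorem 1(b).* Use the hard family with
$$L=360\cdot2^k\sqrt{2k+2},\qquad r=\min\{d,\lfloor1/(L^6a\varepsilon)\rfloor\}.$$
If $\|g\|_\infty\le kw$, then
$$r\|g\|_\infty\le kL\sqrt{a\varepsilon r}\le\frac k{L^2}\le\frac14,\qquad\frac{\|g\|}a\le kL\sqrt{\frac\varepsilon a}\le\frac k{\sqrt L}\le1.$$
So $P_g$ is defined and Lemma 1(iii) applies. By Jensen's inequality, $F(g)=\mathbb E_{S\sim P_g^s,A}\,A(S)$ satisfies $\|F(g)-\theta^*(g)\|^2\le2\varepsilon/a$.

**Step 1: find an accurate coordinate line.** Average this inequality over $g\in\mathcal G^r$, where $\mathcal G=\{w,0,-w,\dots,-(k-1)w\}$. Some coordinate $i\le r$ has mean squared error at most $2\varepsilon/(ar)$. We can fix the other coordinates of $g$ so that this bound holds for the average over the $k+1$ values of $g_i$. At each of these values,
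$$|F_i(g)-\tau(g_i)|\le\sqrt{\frac{2(k+1)\varepsilon}{ar}}=2^{-k}\frac w{360a}.\tag{7}$$

**Step 2: take a finite difference.** On $\mathcal G$, the function $\tau$ agrees with $x/b$ except at $w$. For $k\ge2$, its $k$-th difference on $\mathcal G$ therefore has absolute value $w/b-\tau(w)\ge w/(180a)$. For $k=1$, the difference is $\tau(w)\ge w/(10a)$. The absolute values of the coefficients of a $k$-th difference sum to $2^k$. By (7), the $k$-th difference of $F_i$ has absolute value at least $w/(360a)$. The mean value theorem for finite differences gives a point on this line, with $\|g\|_\infty\le kw$, at which
$$|\partial_{g_i}^kF_i(g)|\ge\frac1{360\,a\,w^{k-1}}.\tag{8}$$

**Step 3: compare with stability.** Take the score $u(\theta)=\theta_i$. Then $F_i(g)=\int U\,dP_g^s$. The measure $P_g$ is affine in $g_i$, with derivative $\delta_{e_i}-\delta_{-e_i}$. By the product rule and the symmetry of $U$,
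$$\partial_{g_i}^kF_i(g)=\frac{s!}{(s-k)!}\int U\,d\big[(\delta_{e_i}-\delta_{-e_i})^{\otimes k}\otimes P_g^{s-k}\big].$$
The integral averages alternating sums from Definition 1, so the derivative has absolute value at most $s^k\gamma_k(A;s)$.

By (4), we have $a\le L^3\kappa$, $w^{-2}\ge rM/L^5$ and $r\ge\min\{d,M\}/(2L^9)$. Substituting these into (8) proves the claim. ∎

#### A.2.1 Technical lemmas used in the proof of Theorem 1

*Proof of Lemma 2.* Use the same random positions in all $2^k$ datasets. If one of the $k$ variable positions is not drawn, the alternating sum vanishes. All $k$ are drawn with probability at most $(m/s)^k$. In that case, pair the terms that differ only in $\sigma_1$. Each of the $2^{k-1}$ pairs contributes at most $\Delta$. ∎

*Proof of Lemma 3.* For $x\in[0,1]^k$, put the loss $(1-x_j)\ell(\cdot;z_j^0)+x_j\ell(\cdot;z_j^1)$ in the $j$-th variable position. The resulting Gibbs measure $\pi_x$ is $\eta\kappa$-strongly log-concave. Up to sign, the alternating sum in Definition 1 equals
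$$\int_{[0,1]^k}\partial_{x_1}\cdots\partial_{x_k}\mathbb E_{\pi_x}u\;dx.$$
Let $v_j=\ell(\cdot;z_j^1)-\ell(\cdot;z_j^0)$, which is $2$-Lipschitz. Mixed derivatives of a log-partition function are joint cumulants, so
$$\partial_{x_1}\cdots\partial_{x_k}\mathbb E_{\pi_x}u=(-\eta/s)^k\operatorname{cum}_{\pi_x}(u,v_1,\dots,v_k).$$

A cumulant of at least two variables is unchanged by centering them. It is a fixed linear combination of products of joint moments, with each variable occurring once in each product. By Hölder's inequality, each product is bounded by the product of the centered $L^{k+1}$ norms. Fact (F2) therefore bounds the derivative by
$$C_k(\eta/s)^k(\eta\kappa)^{-(k+1)/2}=C_k\,\kappa^{-1}(\eta/\kappa)^{(k-1)/2}s^{-k}.\qquad∎$$

### A.3 Proof of Theorem 2

*Proof of Theorem 2(a).* The risk bound was proved above. Let $G(y)$ be the mean score of ERM over the $m$-subsets of the dataset containing $y$ members of $S_0$. Write $\Delta G(y)=G(y+1)-G(y)$ whenever both counts are feasible. Swapping a random nonmember for a random unused member turns a uniform subset with count $y$ into a uniform subset with count $y+1$. Thus (6) gives $|\Delta G|\le2/(\kappa m)$.

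**Step 1: the exact term.** Let $S$ be a uniform $s$-subset, let $Q$ be its subsample, and put $Y=|Q\cap S_0|$. Given $Q$, the rest of $S$ is uniform among the remaining points, so
$$\mathbb E\big[|S\cap S_0|-s\alpha\,\big|\,Q\big]=\frac{n-s}{n-m}(Y-m\alpha).$$
By (2), $\mathcal T(s)=\frac n{s(n-m)}\mathbb E[(Y-m\alpha)G(Y)]$. Now use the identity
$$n(Y-m\alpha)=\sum_{i\in S_0,\ i'\notin S_0}(\mathbf 1_{i\in Q}-\mathbf 1_{i'\in Q}).$$
For each pair,
$$\mathbb E\big[(\mathbf 1_{i\in Q}-\mathbf 1_{i'\in Q})G(Y)\big]=\frac{m(n-m)}{n(n-1)}\,\mathbb E\,\Delta G(Y'),$$
where $Y'\sim\mathrm{HG}(n-2,s_0-1,m-1)$. Consequently,
$$\mathcal T(s)=\frac n{n-1}\,\alpha(1-\alpha)\,\frac ms\,\mathbb E\,\Delta G(Y').\tag{9}$$

**Step 2: the approximate term.** The value $\mu_s(j)$ is the mean of $G$ under $\mathrm{HG}(s,j,m)$. Raising $j$ by one marks one more item, which is drawn with probability $m/s$. Hence $\widetilde{\mathcal T}(s)$ is given by (9), with $Y'$ replaced by $Y''\sim\mathrm{HG}(s-1,\lfloor s\alpha\rfloor,m-1)$.

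**Step 3: comparison.** The proportions $(s_0-1)/(n-2)$ and $\lfloor s\alpha\rfloor/(s-1)$ are each within $1/(s-1)$ of $\alpha$. Coupling the trials shows that the corresponding binomial laws have $\ell_1$ distance at most $4(m-1)/(s-1)$. Two applications of (F3), using $n-2\ge s-1$, bound the distance between the laws of $Y'$ and $Y''$ by $12(m-1)/(s-1)\le12m/s$. Therefore
$$|\widetilde{\mathcal T}(s)-\mathcal T(s)|\le2\alpha(1-\alpha)\cdot\frac ms\cdot\frac2{\kappa m}\cdot\frac{12m}s.$$
The claim follows from $m\le6M$. ∎

For the lower bound, let $f$ be a function on the grid $\{j/s:0\le j\le s\}$. Let $I_sf$ be its piecewise linear interpolant. With $J\sim\mathrm{Bin}(s,x)$ under $\mathbb E_x$, define
$$B_sf(x)=\mathbb E_xf(J/s),\qquad V_sf=B_sf-I_sf.$$
The linear operator $V_s$ vanishes on affine functions.

Fix a smooth function $\psi_0$ supported in $[-3,3]$, with $\psi_0(y)=y$ on $[-2,2]$. For $w\le1/12$, put
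$$\psi(x)=w\,\psi_0\Big(\frac{x-1/2}w\Big),\qquad\varphi=\psi',\qquad\omega(x)=\Big(1+\frac{|x-1/2|}w\Big)^{-4}.$$
The next two lemmas, proved in Section A.3.1, describe how $\int\varphi\,V_sf$ responds to a bend and to an error in $f$.

**Lemma 4.** *There is a universal $C_0$ with the following property. If $sw^2\ge C_0$, $x_0\in[\frac12,\frac12+w]$ and $\chi(x)=(x-x_0)_+$, then $\int_0^1\varphi\,V_s\chi\ge c/s$.*

**Lemma 5.** *If $sw^2\ge1$, every grid function $e$ satisfies*
$$\Big|\int_0^1\varphi\,V_se\Big|\le\frac C{sw^2}\int_0^1\omega(x)\,\big(\mathbb E_x\,e(J/s)^2\big)^{1/2}dx.$$

*Proof of Theorem 2(b).* Use the hard family with $r=1$ and a large universal $L$, chosen below. Then $w=L\sqrt{a\varepsilon}\le1/12$. For $s\ge16M$, (4) gives
$$sw^2\ge2L^2,\qquad w^2/a^2\le1/L.\tag{10}$$
Take the score $u(\theta)=\theta_1$. For $t\le s<2t$, let $f_s(j/s)$ be the utility of $j$ copies of $e_1$ together with $s-j$ copies of $-e_1$. Write $f^*(x)=\tau(x-\frac12)$.

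**Step 1: the bend.** Take $2L^2\ge C_0$. By (5) and Lemma 4,
$$-\int\varphi\,V_sf^*\ge\frac c{as},\tag{11}$$
where $c$ does not depend on $L$.

**Step 2: the learner's error.** If $|x-\frac12|\le a$, Lemma 1(iii) and Jensen's inequality give
$$\mathbb E_x\big(f_s(J/s)-f^*(x)\big)^2\le2\varepsilon/a.$$
If $|x-\frac12|>a$, the bound $|f_s|\le1$ gives $|f_s(J/s)-f^*(x)|\le2|x-\frac12|/a$. For every $x$, the Lipschitz bound on $\tau$ gives
$$\mathbb E_x\big(f^*(J/s)-f^*(x)\big)^2\le\frac1{4a^2s}.$$
We also have $\int\omega\le w$ and $\omega(x)\le w^4/|x-\frac12|^4$. Applying Lemma 5 to $e=f_s-f^*$, and then using (10), yields
$$\Big|\int\varphi\,V_s(f_s-f^*)\Big|\le\frac C{sw^2}\Big(w\sqrt{\frac{2\varepsilon}a}+\frac w{2a\sqrt s}+\frac{2w^4}{a^3}\Big)\le\frac{5C}{L\,as}.$$
Here $C$ does not depend on $L$. Fix $L$ so that this is at most half the right side of (11). Then
$$-\int\varphi\,V_sf_s\ge\frac c{as}\qquad\text{for every }t\le s<2t.\tag{12}$$

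**Step 3: summing over sizes.** Let $W=\sum_{s=t}^{2t-1}s^{-1}V_sf_s$. This function is continuous and piecewise polynomial. Integration by parts and (12) give
$$\int\psi\,W'=-\int\varphi\,W\ge\frac c{at}.$$
The function $\psi$ is supported in $[\frac14,\frac34]$, and $\int|\psi|\le Cw^2$. Since $W'$ is continuous away from finitely many grid points, there is a rational $\alpha\in[\frac14,\frac34]$, outside all these grids, such that
$$|W'(\alpha)|\ge\frac c{aw^2t}\ge\frac c{L^8\kappa^2\varepsilon t}.\tag{13}$$

**Step 4: the dataset.** Let $S_0$ consist of $\alpha n$ copies of $e_1$, and let all other points be $-e_1$. Then $\mu_s(j)=f_s(j/s)$. Let $n\to\infty$ with $\alpha n$ integral, so that the hypergeometric law in (2) tends to $\mathrm{Bin}(s,\alpha)$. Differentiating the binomial probabilities gives
$$\mathbb E_\alpha\big[(J/s-\alpha)f_s(J/s)\big]=\frac{\alpha(1-\alpha)}s(B_sf_s)'(\alpha).$$
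Hence, for each $s$ in the block,
$$\mathcal T(s)\to\frac{\alpha(1-\alpha)}s(B_sf_s)'(\alpha),\qquad\widetilde{\mathcal T}(s)\to\frac{\alpha(1-\alpha)}s(I_sf_s)'(\alpha).$$
The sum in the theorem therefore tends to $-\alpha(1-\alpha)W'(\alpha)$, and (13) proves the bound for a sufficiently large finite $n$. This sum is the difference between the truncation errors at thresholds $t$ and $2t$, which proves the final assertion. ∎

#### A.3.1 Technical lemmas used in the proof of Theorem 2

Write $Z=J/s-x$. Hoeffding's inequality gives $\|Z\|_{L^q}\le C_q/\sqrt s$, uniformly in $x$.

*Proof of Lemma 4.* The interpolant $I_s\chi$ is convex and agrees with $\chi$ on the grid. Jensen's inequality therefore gives $V_s\chi\ge0$ everywhere.

For $x\in[\frac14,\frac34]$, Hölder's inequality gives
$$\mathbb E_xZ_+=\tfrac12\mathbb E_x|Z|\ge\frac{(\mathbb E_xZ^2)^{3/2}}{2(\mathbb E_xZ^4)^{1/2}}\ge\frac{4c_1}{\sqrt s}$$
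for a universal $c_1>0$. Take $C_0$ large enough that $1/s\le c_1/\sqrt s\le w$. If $|x-x_0|\le c_1/\sqrt s$, then
$$B_s\chi(x)\ge\frac{3c_1}{\sqrt s},\qquad I_s\chi(x)\le\frac{c_1}{\sqrt s}+\frac1s\le\frac{2c_1}{\sqrt s}.$$
Since $\varphi=1$ on $|x-x_0|\le w$, this region contributes at least $2c_1^2/s$ to the integral.

If $|x-x_0|>w$, then $I_s\chi(x)=\chi(x)$, and
$$V_s\chi(x)=\mathbb E_x\big[\chi(x+Z)-\chi(x)-\chi'(x)Z\big]\le\mathbb E_x\big[|Z|\mathbf 1_{|Z|>w}\big]\le\frac C{s^2w^3}.$$
The function $\varphi$ is bounded and has support of length at most $6w$. This region therefore contributes at most $C/(s^2w^2)\le C/(C_0s)$ in absolute value. Increasing $C_0$ finishes the proof. ∎

*Proof of Lemma 5.* Let $\beta_j(x)=\binom sjx^j(1-x)^{s-j}$ and $x_j=(j+1)/(s+2)$. Then
$$\int_0^1\beta_j=\frac1{s+1},\qquad\int_0^1(x-x_j)\beta_j(x)\,dx=0,\qquad|x_j-j/s|\le\frac1s.$$
Let $\Lambda_j$ be the piecewise linear hat function at $j/s$, and put $\bar\varphi_j=(s+1)\int\varphi\Lambda_j$. The two integral identities give
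$$\int\varphi\,V_se=\int_0^1\mathbb E_x\big[e(J/s)K(x,J)\big]dx,\tag{14}$$
where
$$K(x,j)=\varphi(x)-\bar\varphi_j-\varphi'(x_j)(x-x_j).$$

We have $|\varphi^{(i)}|\le Cw^{-i}\omega$ for $i=0,1,2$, and $\omega(y)\le\omega(x)(1+|x-y|/w)^4$. With $\xi=|x-x_j|/w$, Taylor's theorem gives
$$|\varphi(x)-\varphi(x_j)-\varphi'(x_j)(x-x_j)|\le C\omega(x)(1+\xi)^4\xi^2.$$
For $0<j<s$, the function $s\Lambda_j$ is a probability density supported within $2/s\le w$ of $x_j$. Hence
$$|\bar\varphi_j-\varphi(x_j)|\le\frac{C\omega(x_j)}{sw}\le\frac{C\omega(x)(1+\xi)^4}{sw^2}.$$
For $j\in\{0,s\}$, both $\bar\varphi_j$ and $\varphi(x_j)$ vanish, because $s\ge144$ and $\varphi$ is supported in $[\frac14,\frac34]$. In all cases,
$$|K(x,j)|\le C\omega(x)(1+\xi)^4\Big(\xi^2+\frac1{sw^2}\Big).$$

At $j=J$, we have $\|\xi\|_{L^q}\le C_q/\sqrt{sw^2}$. Since $sw^2\ge1$, it follows that $\|K(x,J)\|_{L^2}\le C\omega(x)/(sw^2)$. Applying Cauchy–Schwarz inside (14) proves the lemma. ∎

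### A.4 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* For $\lambda=0$, we have $\Phi_2=\min\{\sqrt d\,\varepsilon^{-2},\varepsilon^{-3}\}$. For $\lambda=1$, we have $\Phi_2\asymp\min\{\sqrt{d/\varepsilon},\varepsilon^{-1}\}$. Solving $\Phi_2\asymp s^{1/2-\upsilon}$ gives the stated rates. At any fixed multiple of these rates, $\varepsilon\to0$ and $M=o(s)$, uniformly in $d$. Apply Theorem 1(a) at a large multiple and Theorem 1(b) at a small multiple.

If $\upsilon\ge1/2$, then $s^2\gamma_2(A;s)$ is bounded, whereas $\Phi_2\to\infty$ as $\varepsilon\to0$. Theorem 1(b), with a small fixed $\varepsilon$, gives $\mathcal E_s(A)>\varepsilon$ for all large $s$. ∎

*Proof of Corollary 2.* At size $s$, run subsampled ERM with $\varepsilon=s^{-p}$. The condition $s\ge16M$ fails at only finitely many sizes. At those sizes, output $0$, so that $\mathcal T(s)=\widetilde{\mathcal T}(s)=0$. Since $\kappa^2\varepsilon\asymp s^{-(1-\upsilon)}$, summing Theorem 2(a) gives $\operatorname{Bias}(A;t)=O(t^{-\upsilon})$.

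Conversely, suppose $\max_{t\le s<2t}\mathcal E_s(A)\le\delta t^{-p}$, where $\delta\in(0,1)$ is fixed and $t$ is large. Theorem 2(b) gives
$$\operatorname{Bias}(A;t)+\operatorname{Bias}(A;2t)\ge c\,\delta^{-1}t^{-\upsilon}.$$
For small enough $\delta$, this contradicts the assumed bias bound. ∎

### A.5 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Both lower bounds use only the family of Section A.1, whose smoothness is given by Lemma 1(i). The score used is
$$\theta_i=\ell(\theta;-e_i)-\ell(\theta;e_i).$$
The alternating sum in Definition 1 and the sum in Theorem 2(b) are linear in the score. One of the two scores $-\ell(\cdot;\pm e_i)$ therefore gives at least half the lower bound. ∎

*Proof of Proposition 2.* Projected online gradient descent on $\mathbb B$, started at $0$ with step size $\varepsilon$, has regret at most $1/(2\varepsilon)+\varepsilon m/2$ on $m$ convex $1$-Lipschitz losses [20]. The sampled points are i.i.d., so convexity bounds the excess risk of the averaged iterate by $1/(2\varepsilon m)+\varepsilon/2\le\varepsilon$.

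As in [5], each gradient step is nonexpansive, since $\|I-\varepsilon\nabla^2\ell\|\le1$, and so is projection. Replacing one point thus moves every iterate by at most $2\varepsilon$. Lemma 2, with $\Delta=2\varepsilon$ and $m\le2\varepsilon^{-2}$, gives $\gamma_k(A;s)\le4^k\varepsilon^{1-2k}s^{-k}$. ∎
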